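# The Least Number of Preconditioned Iterations for the Forced Vibration Problem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In this paper we ask how few iterations a preconditioned Krylov method can take on the forced vibration problem $(H-\sigma)x=f$. Here $H$ is real and symmetric, and $\sigma$ ranges over a band containing $m$ resonances, that is, eigenvalues of $H$. Chandra, Eisenstat, and Schultz [2] proposed the Modified Conjugate Residual (MCR) method for such systems, and their first error bound sets aside one iteration for each negative eigenvalue. We show that a cost linear in $m$ is unavoidable with no preconditioner or with a Poisson solver, but that the general law is a square root. There are three main results, all for exact arithmetic.

1. Suppose the tolerance does not exceed the component of $f$ at any of the resonances. With any preconditioner independent of $\sigma$, $k$ iterations reach the tolerance in at most $k(k+1)/2$ of the gaps between resonances. This number is attained by a preconditioner adapted to $f$, which need not be symmetric.
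2. Suppose the preconditioner is analytic in $\sigma$ on a disc about the band, and the relevant norms and the reciprocal of the tolerance are at most $Q$. Then the number of gaps is $O(k^2\log Q)$, and the exponent 2 is again exact. This limits a large class of preconditioners built from damped solves, whatever their design.
3. MCR needs a positive definite preconditioner, and even then the linear cost can be beaten. Let $m$ count the modes in the doubled band, and suppose $H$ has at least $Cm\log m$ modes well above it. Then one such preconditioner gives $O(m^\theta)$ iterations per digit, with an absolute $\theta<1$, for every $f$ and all but a vanishing fraction of the band.

For a single $\sigma$ the question is empty, since the preconditioner $|H-\sigma|^{-1}$ gives convergence in two steps [16]. Earlier work treats particular preconditioners or families, such as the Laplacian [1], the shifted Laplacian [8] and its polynomial extensions [3], or the solver for a nearby problem [10]. The effect of near resonances on GMRES is studied in [6, 13]. The lower bounds of [5] concern algorithms that know the matrix only through products, whereas our preconditioners may be built from complete knowledge of $H$ and $f$. We know of no earlier lower bound of this generality, and of no bound sublinear in $m$ for one preconditioner used over a whole band.

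Section 2 fixes the notation and section 3 contains the lower bounds. In sections 4 and 5 we construct the general and the positive definite preconditioners, and in section 6 we apply the results to the model problems of [2]. The constructions use eigenvectors of $H$; they determine what is possible and are not offered as practical algorithms. Our $\theta$ is very close to 1. For positive definite preconditioners we locate the best exponent only in $[1/2,1)$.

## 2. The Preconditioned MCR Method

Let $H$ be a real symmetric $N\times N$ matrix, and write the system as

$$A(\sigma)x=f,\qquad A(\sigma)=H-\sigma,\qquad \|f\|=1, \tag{2.1}$$

where $\|\cdot\|$ is the Euclidean norm. The initial guess is zero. A preconditioner is a matrix $M$, possibly complex and possibly depending on $\sigma$, which takes the place of $A^{-1}$. With left, right, or split preconditioning, the $k$-th iterate of a Krylov method lies in

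$$\mathcal K_k(\sigma)=\operatorname{span}\{y_1,\dots,y_k\},\qquad y_j=M(AM)^{j-1}f. \tag{2.2}$$

Its residual is therefore at least

$$\rho_k(\sigma)=\min_{y\in\mathcal K_k(\sigma)}\|f-A(\sigma)y\|,$$

and right preconditioned GMRES [15] attains this value.

If $M$ is real, symmetric, and positive definite, MCR can be applied to $M^{1/2}AM^{1/2}$. Like MINRES [14], it then minimizes $\|r\|_M=(r,Mr)^{1/2}$ over the space (2.2). Its residuals satisfy

$$\|r_k\|_M\le\max_{z\in\operatorname{spec}(MA)}|R(z)|\;\|f\|_M \tag{2.3}$$

for every polynomial $R$ of degree at most $k$ with $R(0)=1$.

Fix a tolerance $0<\tau\le1$. An eigenvalue of $H$ is *excited* if the projection of $f$ on its eigenspace has norm at least $\tau$. We assume that some eigenvalue is excited. A *gap* is an open interval between consecutive excited eigenvalues; the two unbounded intervals together count as one further gap. There are thus as many gaps as excited eigenvalues. A gap is *solved in $k$ steps* if $\rho_k(\sigma)<\tau$ for at least one $\sigma$ in it.

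A *band* is an interval $I=[\sigma_0-W,\sigma_0+W]$, and $2I$ is the concentric interval of twice the length. We write $\kappa$ for the condition number. The letters $c,C$ denote positive constants whose values may change.

## 3. Lower Bounds

All the bounds of this section come from the following lemma.

**Lemma 3.1:** Let $y_1(\sigma),\dots,y_k(\sigma)$ be any vector polynomials with $\deg y_j\le d_j-1$. Let $S$ be the set of real $\sigma$ at which some linear combination $y$ of them satisfies $\|f-A(\sigma)y\|<\tau$. Then $S$ meets at most $D=\sum_j d_j$ gaps.

*Proof.* Among the vectors $Ay_j$ choose a maximal family that is linearly independent over the rational functions. For real $\sigma$, let $\Gamma$ be its Gram determinant and $\Gamma^+$ the Gram determinant with $f$ adjoined. Then $\Phi=\Gamma^+-\tau^2\Gamma$ is a real polynomial of degree at most $2D$. Where $\Gamma\ne0$, the quotient $\Gamma^+/\Gamma$ is the squared distance from $f$ to the span of the family. Where $\Gamma=0$ we have $\Phi=0$.

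At an excited eigenvalue the range of $A$ is orthogonal to the eigenspace. The distance is then at least $\tau$, and so $\Phi\ge0$.

Suppose that $S$ meets $g\ge1$ gaps. The set $S$ is open. For all but finitely many $\sigma$, the chosen family is a basis for the span of all the $Ay_j$. Hence each of the $g$ gaps contains a point where $\Phi<0$. For small $\varepsilon>0$, the polynomial $\Phi+\varepsilon$ is negative at these points and positive at all excited eigenvalues. It has at least $2g-1$ zeros, so $2g-1\le2D$ and $g\le D$. ∎

**Theorem 3.2:** The number of gaps solved in $k$ steps is at most

(a) $k$, if $M$ is the identity or $M=(H-\sigma_*)^{-1}$ for a fixed complex number $\sigma_*$;

(b) $k(k+1)/2$, if $M$ is any matrix independent of $\sigma$;

(c) $(\nu+1)k(k+1)/2$, if $M(\sigma)$ is a scalar function times a matrix polynomial of degree $\nu$.

*Proof.* In (a), $\mathcal K_k(\sigma)$ lies in the span of the constant vectors $H^{j-1}f$ or $M^jf$, $1\le j\le k$, and we take $d_j=1$. In (c) we may omit the scalar factor and take $d_j=(\nu+1)j$ in (2.2). Part (b) is the case $\nu=0$. ∎

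The number $k(k+1)/2$ counts the coefficient vectors in (2.2), and such counts are familiar from moment matching [4]. Part (c) covers an exact coarse solve $M_0+Z(Z^TA(\sigma)Z)^{-1}Z^T$, where $M_0$ and $Z$ are constant and $Z$ has $\nu$ columns.

We turn to analytic dependence on $\sigma$. Some normalization is needed here, because $M=\det(A)A^{-1}$ is a polynomial and converges in one step.

**Theorem 3.3:** Let $Q\ge\max(2,1/\tau)$. Suppose that $M(\sigma)$ is analytic on the closed complex disc $|\sigma-\sigma_0|\le2W$, and that $\|M(\sigma)\|\le Q$ and $\|A(\sigma)\|\le Q$ there. Then the set

$$S=\{\sigma\in I:\ \|(AM)^{-1}\|\le Q\ \text{ and }\ \rho_k(\sigma)<\tau/2\} \tag{3.1}$$

meets at most $8k^2\log_2Q$ gaps.

*Proof.* Fix $\sigma\in S$ and put $B=AM$ and $w_j=B^jf$. We first bound the optimal coefficients by the usual argument with harmonic Ritz values (cf. [9]).

Let $\ell\le k$ be the dimension of the span of $w_1,\dots,w_k$. Then $w_1,\dots,w_\ell$ is a basis. Let $\Pi$ be the orthogonal projector on the span, and write $\Pi f=\sum_{j\le\ell}a_jw_j$. The operator $\Pi B^{-1}$ maps $w_j$ to $w_{j-1}$ for $j\ge2$, and $w_1$ to $\Pi f$. On the span, its characteristic polynomial is therefore $t^\ell-\sum_j a_jt^{\ell-j}$. The zeros have modulus at most $Q$, so

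$$\sum_j|a_j|\le(1+Q)^k\le Q^{2k}.$$

Each $y_j$ is bounded by $Q^{2k-1}$ on the disc. By Cauchy's estimates, its Taylor polynomial of degree $q-1$ about $\sigma_0$ has error at most $2^{1-q}Q^{2k-1}$ on $I$. Replacing the $y_j$ by these polynomials changes the residual of $\sum_j a_jy_j$ by at most $2^{1-q}Q^{4k}$. This is at most $\tau/2$ for

$$q=\lceil\log_2(4Q^{4k}/\tau)\rceil\le8k\log_2Q.$$

The Taylor polynomials are the same for all $\sigma\in S$, so Lemma 3.1 applies with $D=kq$. ∎

For any real symmetric $H'$, a damped solve $(H'-\sigma-i\alpha)^{-1}$ has norm at most $2/\alpha$ when $|\operatorname{Im}\sigma|\le\alpha/2$. The matrix $H'$ may be $H$, its diagonal, a subdomain matrix, or a coarse matrix. Theorem 3.3 thus applies, with $W=\alpha/4$, to sums of products of such solves, constant matrices, and $A(\sigma)$. With a bounded number of factors in each product, and polynomial bounds on the norms and the number of terms, $Q$ can be taken polynomial in $N$. The theorem does not cover nonlinear inner iterations.

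## 4. The Preconditioners: General Version

The space $\mathcal K_k(\sigma)$ has dimension only $k$, so Theorem 3.2(b) might be expected to be wasteful. We show that it is exact. As in [11], we choose a Krylov sequence first and define the matrix from it. Here a single matrix must generate the sequence for all $\sigma$.

**Theorem 4.1:** Let $f$ be real, let $H$ have at least $k(k+1)/2$ distinct eigenvalues, and let $\Sigma$ be a compact real set containing none of them. Assume one of the following:

(a) $H$ has exactly $k(k+1)/2$ distinct eigenvalues;

(b) $\Sigma\subset I$, the interval $2I$ contains $m$ distinct eigenvalues, and $m+q\le k(k+1)/2$ for an integer $q$ with $2^{-q}<\tau$.

Then there is a real nonsingular $M$, depending on $H,f,\Sigma,\tau$ but not on $\sigma$, such that $\rho_k(\sigma)<\tau$ throughout $\Sigma$.

If all eigenvalues in (a) are excited and $\Sigma$ meets every gap, we have equality in Theorem 3.2(b).

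*Proof.* We first find a function

$$\tilde x(\sigma)=\sum_i\frac{a_i}{\mu_i-\sigma}$$

with real vectors $a_i$, with at most $k(k+1)/2$ real poles $\mu_i\notin\Sigma$, and with residual less than $\tau$ on $\Sigma$. In case (a) the exact solution will do.

In case (b) we solve exactly for the components of $f$ in $2I$. For the remaining components we use the Taylor polynomial of degree $q-1$ about $\sigma_0$. This multiplies the component of the residual at $\lambda$ by $((\sigma-\sigma_0)/(\lambda-\sigma_0))^q$, so the residual is at most $2^{-q}$. We then divide the Taylor polynomial by $\prod_{i=1}^q(1-\sigma/\mu_i)$, with distinct and sufficiently large $\mu_i$. Partial fractions give the required form.

Split the poles into groups $G_1,\dots,G_k$ with $|G_j|\le j$, and put

$$\pi_j=\prod_{i\in G_j}(\mu_i-\sigma),\qquad u_j=\pi_j\sum_{i\in G_j}\frac{a_i}{\mu_i-\sigma}.$$

Then $\deg u_j\le j-1$ and $\tilde x=\sum_j u_j/\pi_j$. We shall perturb the $u_j$ into a Krylov sequence.

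Choose $k(k+1)/2$ eigenvectors with distinct eigenvalues, the first of them not orthogonal to $f$. Divide the others into sets of sizes $2,3,\dots,k$. Let $e_0,\dots,e_j$ be the set of size $j+1$, with eigenvalues $\nu_0,\dots,\nu_j$. Let $L_0,\dots,L_j$ be the Lagrange polynomials for these nodes, and $L_{j+1}=L_0$. Then

$$v_j(\sigma)=\sum_{l=0}^j\frac{L_{l+1}(\sigma)}{\nu_l-\sigma}\,e_l,\qquad 1\le j<k,$$

is a polynomial of degree $j-1$. The $j+1$ coefficient vectors of $Av_j=\sum_l L_{l+1}e_l$ form a basis for the span of $e_0,\dots,e_j$. Consequently $f$ and all the coefficient vectors of $Av_1,\dots,Av_{k-1}$ are linearly independent.

Put $y_j=u_j+tv_j$ for $j<k$, and $y_k=u_k$. The Gram determinant of $f$ and the coefficient vectors of $Ay_1,\dots,Ay_{k-1}$ is a polynomial in $t$ with nonzero leading coefficient. These vectors are therefore independent for all small $t\ne0$.

We may now define $M$ so that it maps $f$ to $y_1$, and maps the coefficient of $\sigma^l$ in $Ay_j$ to the coefficient of $\sigma^l$ in $y_{j+1}$, for $0\le l\le j$ and $1\le j<k$. Then $y_{j+1}=MAy_j$ identically in $\sigma$, which is (2.2). As $t\to0$, the sum $\sum_j y_j/\pi_j$ tends to $\tilde x$ uniformly on $\Sigma$, so its residual is less than $\tau$ for small $t$. By continuity this persists under a small perturbation that makes $M$ nonsingular. ∎

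This proof gives no bound on $\kappa(M)$. If auxiliary unknowns are allowed, there is an explicit construction which has such a bound and serves for every $f$.

**Theorem 4.2:** Let $H$ have order $m=r^2$, $r\ge2$, with distinct eigenvalues in $[0,1]$, and let $0<\varepsilon,\delta<1$. There are a diagonal matrix $H'$ and a constant matrix $M$, with $\|M\|=\|M^{-1}\|=1/\varepsilon$, having the following property. For the matrix $\operatorname{diag}(H,H')-\sigma$ and any right-hand side $(f,0)$ of norm one,

$$\rho_{2r-1}(\sigma)\le4r\varepsilon/\delta^2$$

at every $\sigma\in[0,1]$ whose distance from the spectrum of $H$ is at least $\delta$.

*Proof.* Number the eigenvalues in increasing order and group them as $G_0,\dots,G_{r-1}$ by their index modulo $r$. Put $\pi_i=\prod_{\lambda\in G_i}(\lambda-\sigma)$. For $i\ne j$ the zeros of $\pi_i$ and $\pi_j$ interlace. The residues of $\pi_i/\pi_j$ thus have one sign, and their sum has modulus at most 1. Hence $|\pi_i/\pi_j|\le1+1/\delta\le2/\delta$.

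To the unit eigenvector $e_0$ of each $\lambda\in G_i$ attach new coordinates $e_1,\dots,e_{r+i-1}$. Their entries in $H'$ are the other $r-1$ members of $G_i$, followed by $i$ copies of 2. Let $M$ shift $e_0,\dots,e_{r+i-1}$ cyclically, with weight $\varepsilon$ on leaving $e_0$, weight $1/\varepsilon$ on returning to it, and weight 1 otherwise. For $B=AM$ and $0\le j<r$, multiplication round the cycle gives

$$B^{r+i}e_0=\pi_i(2-\sigma)^ie_0,\qquad \|B^{r+j}e_0\|\le\frac{2\varepsilon}{\delta}|\pi_i|(2-\sigma)^j\quad(j\ne i).$$

The polynomial

$$R(z)=1-\sum_{j=0}^{r-1}\frac{z^{r+j}}{\pi_j(2-\sigma)^j}$$

therefore satisfies $\|R(B)e_0\|\le4r\varepsilon/\delta^2$. Different cycles span orthogonal invariant subspaces, and the result follows. ∎

Take equally spaced eigenvalues, equal components of $f$, $\tau=1/r$, $\delta=1/(4m)$, and $\varepsilon=\tau\delta^2/(10r)$. Then Theorem 3.3 applies with $Q=m^{O(1)}$, and for $k=2\sqrt m-1$ the set (3.1) meets every bounded gap. The exponent of $k$ in that theorem cannot be lowered.

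## 5. The Preconditioners: Positive Definite Version

We now return to MCR itself. No auxiliary unknowns are used, and $M$ does not depend on $f$.

**Theorem 5.1:** There are absolute constants $\theta<1$ and $c,C>0$ with the following property. Let $m\ge2$. Suppose that, counting multiplicities, $H$ has at most $m$ eigenvalues in $2I$ and at least $Cm\log m$ above $\sigma_0+CW$. Then there are a symmetric positive definite $M$ and a set $\Sigma\subset I$ with

$$\kappa(M)\le m^C\|A(\sigma_0)\|/W,\qquad |I\setminus\Sigma|\le Cm^{-c}W,$$

such that, for all $\sigma\in\Sigma$, all $f$, and all $k$, the MCR residuals satisfy

$$\|r_k\|_M\le2\exp(-ck/m^\theta)\,\|f\|_M.$$

An eigenvalue of $MA$ must cross the origin whenever $\sigma$ passes a resonance. By coupling each mode of the band to a few high modes, we make these eigenvalues avoid a small hole on their way. This slows them near the origin, which hurts convergence, while the hole helps it. The first lemma shows that the gain can exceed the loss. We shall collect this small profit on each of about $\log m$ scales.

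**Lemma 5.2:** There are $\zeta\in(0,1/3)$, a closed interval $J\subset(1,2)$, continuous functions $p_\pm\ge1$ on $(1,2)$, and nonnegative step functions $\chi,\psi$ with the following properties. The function $\chi$ is at most 1 and has bounded support, $\psi$ vanishes outside $J$, and for $1<t<2$,

$$\xi+\chi(\xi)\frac{t}{t-1}\ge p_+(t)\quad(\xi>0),\qquad \xi+\chi(\xi)\frac{2t}{t-2}\le-p_-(t)\quad(\xi\le0), \tag{5.1}$$

$$\psi(t)\le(1-3\zeta)\frac{(p_+(t)+p_-(t))^2}{8t^2},\qquad \int\psi>\int\chi. \tag{5.2}$$

*Proof.* For $X>1$ put

$$p(u)=\min(u^{-1/2},X),\qquad \phi(\xi)=\sup_{0<u\le1}u\max(p(u)-\xi,0)\quad(\xi\ge0).$$

Then $\xi+\phi(\xi)/u\ge p(u)$. On the intervals $[0,\frac12]$, $[\frac12,\frac X2]$, $[\frac X2,X]$, and $[X,\infty)$, the function $\phi$ equals $1-\xi$, $1/(4\xi)$, $(X-\xi)/X^2$, and $0$ respectively. Hence

$$\int_{-\infty}^\infty\tfrac12\phi(|\xi|)\,d\xi=\tfrac12+\tfrac14\log X. \tag{5.3}$$

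Set $u=2-2/t$, $p_+(t)=p(u)$, and $p_-(t)=p(1-u)$. Since $t/(t-1)=2/u$ and $2t/(t-2)=-2/(1-u)$, the inequalities (5.1) hold whenever $\chi(\xi)\ge\frac12\phi(|\xi|)$. Moreover,

$$\int_1^2\frac{(p_++p_-)^2}{8t^2}\,dt=\frac1{16}\int_0^1\bigl(p(u)+p(1-u)\bigr)^2du=\frac18+\frac14\log X+\frac18\int_0^1p(u)p(1-u)\,du. \tag{5.4}$$

The last integral tends to $\pi$ as $X\to\infty$. Since $\pi>3$, we can fix $X$ so that (5.4) exceeds (5.3). It remains to take $\zeta$ small and approximate by step functions, from above for $\chi$ and from below for $\psi$. ∎

The second lemma is a standard discretization of the equilibrium measure (cf. [7]), in the form that we need.

**Lemma 5.3:** Let $0<\eta\le1$, and let $E\subset[-4,4]\setminus(-\eta,\eta)$ be a finite union of closed intervals, each of length at least $\eta$. Let $G$ be the Green function of its complement with pole at infinity. For each $k\ge1$ there is a polynomial $R$ of degree $k$ with $R(0)=1$ and

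$$\max_E|R|\le C(k/\eta)^4e^{-kG(0)}.$$

*Proof.* Let $\mu_E$ be the equilibrium measure, so that $G(z)=\int\log|z-t|\,d\mu_E(t)-\gamma$ for a constant $\gamma$. Choose $x_l\in E$ with $\mu_E((-\infty,x_l])=l/k$ for $1\le l\le k$. Integration by parts shows that, for continuous $F$, the sum $\sum_l F(x_l)$ differs from $k\int F\,d\mu_E$ by at most the variation of $F$ on $[-4,4]$.

Let $x\in E$ and $y=\eta/k^2$. Comparison with the Green function of the interval containing $x$ gives $G(x+iy)\le C/k$. Taking $F(t)=\log|x+iy-t|$ and then $F(t)=\log\max(|t|,\eta)$, we obtain

$$\sum_l\log|x-x_l|\le k\gamma+C+2\log(9/y),\qquad \sum_l\log|x_l|\ge k\gamma+kG(0)-2\log(4/\eta).$$

Now take $R(z)=\prod_l(1-z/x_l)$. ∎

*Proof of Theorem 5.1.* After a shift and a scaling we have $I=[-1,1]$. Fix the objects of Lemma 5.2, and a closed interval $J'\subset(1,2)$ with $J$ in its interior. We choose a small constant $\varepsilon>0$ and then a large constant $T\ge1/\varepsilon$. Constants implied by $O(\cdot)$ are independent of $\varepsilon$ and $T$. Put

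$$\mu=\frac{\varepsilon^2}{24}\Bigl(\int\psi-\int\chi\Bigr),\qquad L=\Bigl\lceil\frac{\log m}{\log T-\mu/2}\Bigr\rceil,\qquad s_j=T^{-j},\qquad\delta=s_{L+1}.$$

*Step 1. The weights.* We define functions $c_j,b_j$ on $(-2,2]$ for $1\le j\le L$, and write

$$v_j=1+c_1+\dots+c_j.$$

The interval will be divided into *pieces* of level $j$, on each of which all functions of index at most $j$ are constant. The whole interval is the one piece of level 0. All subdivisions use half-open intervals, with the values of step functions at their jumps assigned accordingly.

Consider a piece of level $j-1$, on which $v_{j-1}=v$. Divide it into equal *cells* of level $j$, of length between $6vs_j$ and $12vs_j$. On a cell with midpoint $\lambda_0$ set

$$\xi_j(\lambda)=\frac{\lambda-\lambda_0}{\varepsilon vs_j},\qquad t_j(\lambda)=\frac{\lambda_0-\lambda}{vs_j},\qquad c_j=\varepsilon v\chi(\xi_j),\qquad b_j=\beta_js_j,$$

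where $\beta_j=1$ if $\xi_j>0$ and $\beta_j=2$ otherwise. The pieces of level $j$ are obtained by cutting each cell at its midpoint and at the jumps of $\chi(\xi_j)$ and $\psi(t_j)$. Their lengths are at least a fixed multiple of $\varepsilon vs_j$. Since $v_j\le(1+\varepsilon)v$, the construction can be continued if $T$ is large.

We shall need the following property, for $\lambda,\sigma\in(-2,2]$ and $0\le j\le L$:

$$|\lambda-\sigma|<2v_j(\lambda)s_j\quad\Longrightarrow\quad v_j(\lambda)\le(1+\varepsilon)v_j(\sigma). \tag{5.5}$$

This is trivial if $v_j(\lambda)=1$. Otherwise let $i\le j$ be the last index with $c_i(\lambda)\ne0$. Then $v_j(\lambda)\le(1+\varepsilon)v_{i-1}(\lambda)$. The distance from $\lambda$ to either end of its cell of level $i$ is at least $(3-O(\varepsilon))v_{i-1}(\lambda)s_i$, which exceeds $2v_j(\lambda)s_j$. So $\sigma$ lies in that cell, and $v_{i-1}(\lambda)=v_{i-1}(\sigma)\le v_j(\sigma)$. This proves (5.5).

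*Step 2. The preconditioner.* We work in an orthonormal eigenbasis of $H$ and define $P=M^{-1}$ by blocks. To each basis vector with eigenvalue $\lambda\in(-2,2)$ we assign $L$ others, with eigenvalues $\nu_1,\dots,\nu_L\ge T$, using none twice. The hypothesis provides enough of them. On this block, $P$ is the matrix of the positive definite form

$$x_0^2+\sum_{j=1}^L\Bigl(\sqrt{c_j(\lambda)}\;x_0+\sqrt{\nu_j/b_j(\lambda)}\;x_j\Bigr)^2. \tag{5.6}$$

On each remaining basis vector, $P$ is the modulus of the eigenvalue. The form (5.6) lies between $\|x\|^2/(2v_L)$ and $2(v_L+\|H\|/s_L)\|x\|^2$. Since $v_L\le2^L$, this gives the bound on $\kappa(M)$.

Let $\sigma\in I$. The remaining basis vectors contribute eigenvalues of $MA$ with modulus in $[\frac12,\frac32]$. In a block (5.6), eliminate $x_1,\dots,x_L$ from $(A-zP)x=0$. Each eigenvalue $z$ is then either one of the numbers

$$\hat b_j=b_j(\lambda)(1-\sigma/\nu_j)=\beta_js_j(1+O(1/T)),$$

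or a solution of

$$\lambda-\sigma=\Psi(z),\qquad \Psi(z)=z\Bigl(1+\sum_{j=1}^L\frac{c_j(\lambda)}{1-z/\hat b_j}\Bigr). \tag{5.7}$$

*Step 3. The spectrum.* Suppose that $\sigma$ has distance at least $\delta$ from the spectrum of $H$, and put $\eta=\delta/(4v_L(\sigma))$. For each $j$ with $t_*=t_j(\sigma)\in J$, define the *hole*

$$U_j=s_j\bigl(t_*-(1-\zeta)\varepsilon p_-(t_*),\ \ t_*+(1-\zeta)\varepsilon p_+(t_*)\bigr)\subset s_jJ'.$$

Let $U_0=(-\eta,\eta)$, and let $E$ be $[-4,4]$ with all these holes removed. We claim that $\operatorname{spec}(MA)\subset E$. Only the solutions of (5.7) need to be examined.

If $|z|\ge4$, then $\Psi(z)=z+O(\sum_j2^js_j)$, so $|\Psi(z)|>3\ge|\lambda-\sigma|$. Such a $z$ is not a solution.

If a solution had $|z|<\eta$, then $|\lambda-\sigma|=|\Psi(z)|<2v_L(\lambda)\eta$. By (5.5) we would have $v_L(\lambda)\le2v_L(\sigma)$, and hence $|\lambda-\sigma|<\delta$, contrary to assumption.

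Finally, let $z=s_jt\in U_j$ be a solution. In (5.7) the denominators with index $i<j$ are $1+O(1/T)$. The terms with $i>j$ are $O((2/T)^{i-j}v_{j-1}(\lambda))$. Therefore, with $\xi=\xi_j(\lambda)$ and $\beta=\beta_j(\lambda)$,

$$\frac{\lambda-\sigma}{v_{j-1}(\lambda)s_j}=t-\varepsilon\chi(\xi)\frac{\beta t}{t-\beta}+O(1/T). \tag{5.8}$$

The right side lies in $(0,3)$. By (5.5) at level $j-1$, it follows that $0<\lambda-\sigma<4v_{j-1}(\sigma)s_j$. Since $t_*>1$, this places $\lambda$ in the same cell of level $j$ as $\sigma$. The left side of (5.8) is then $t_*+\varepsilon\xi$, and (5.1) gives

$$t-t_*\ge\varepsilon p_+(t)-O(1/T)\qquad\text{or}\qquad t-t_*\le-\varepsilon p_-(t)+O(1/T).$$

But $t=t_*+O(\varepsilon)$, and the functions $p_\pm\ge1$ are uniformly continuous on $J'$. For $\varepsilon$ small and $T$ large, both alternatives contradict $s_jt\in U_j$. This proves the claim.

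*Step 4. The Green function.* For $x$ in a hole of $E$, the classical formula [17] reads

$$|G'(x)|=\frac1{\sqrt{16-x^2}}\prod_jF_j(x),\qquad F_j(x)=\frac{|x-z_j|}{|(x-a_j)^2-w_j^2/4|^{1/2}}. \tag{5.9}$$

The product is over all the holes. Here $a_j$ and $w_j$ are the midpoint and length of $U_j$, and $z_j\in U_j$ is the critical point of $G$ there. Since $G$ vanishes at both ends of $U_j$, the point $z_j$ is the mean of $x$ over $U_j$ for the arcsine density multiplied by the other factors in (5.9).

Outside $U_i$ we have $|(\log F_i)'(x)|\le w_i/\operatorname{dist}(x,U_i)^2$. Let $x\in U_j$ with $j\ge1$. This bound is $O(1/s_i)$ for $1\le i<j$, is $O(s_i/s_j^2)$ for $i>j$, and is $O(\eta/s_j^2)$ for $i=0$. Together with $(16-x^2)^{-1/2}$, the other factors thus have logarithmic derivative $O(1/(Ts_j))$ on $U_j$. Their product varies by a factor $1+O(\varepsilon/T)$, and so

$$z_j=a_j+O(\varepsilon^2s_j/T).$$

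For $x\in U_0$ and $j\ge1$ we have $|x-a_j|=s_j(t_j(\sigma)+O(\varepsilon))$. Using (5.2) and the smallness of $\varepsilon$, we get

$$\log F_j(x)\ge\frac{w_j^2}{8(x-a_j)^2}-O(\varepsilon^2/T)\ge\varepsilon^2\psi(t_j(\sigma)).$$

Now integrate (5.9) over a half of $U_0$ that does not have $z_0$ in its interior. There $G$ is monotone and $F_0(x)\ge|x|/\sqrt{\eta^2-x^2}$, whose integral is $\eta$. Since $\log v_L(\sigma)\le\sum_j\varepsilon\chi(\xi_j(\sigma))$, we obtain

$$G(0)\ge\frac{\delta}{16}\exp\sum_{j=1}^LY_j(\sigma),\qquad Y_j=\varepsilon^2\psi(t_j)-\varepsilon\chi(\xi_j). \tag{5.10}$$

*Step 5. Averaging over the band.* We have $|Y_j|\le1$, and $Y_j$ is constant on the pieces of level $j$. Its integral over a cell of level $j$ is $\varepsilon^2vs_j(\int\psi-\int\chi)$. Hence its mean over every piece of level $j-1$ is at least $2\mu$. By Hoeffding's inequality for martingales [12],

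$$\sum_jY_j\ge\mu L$$

outside a subset of $(-2,2]$ of measure at most $4e^{-\mu^2L/2}$.

Let $\Sigma$ be $I$ with this subset and the $\delta$-neighborhoods of the eigenvalues removed. The choice of $L$ gives

$$m\le T^Le^{-\mu L/2}\le Tm.$$

The neighborhoods therefore have total measure at most $2m\delta\le2e^{-\mu L/2}$, and $|I\setminus\Sigma|\le Cm^{-c}$. For $\sigma\in\Sigma$, (5.10) yields

$$G(0)\ge\frac{e^{\mu L/2}}{16T^2m}\ge\frac{m^{2a-1}}{16T^2},\qquad a=\frac{\mu}{4\log T}.$$

Also $\eta\ge m^{-C}$, and every component of $E$ has length at least $\eta$. Put $\theta=1-a$. Lemma 5.3 gives a polynomial of degree at most $Cm^\theta$ with $R(0)=1$ and $|R|\le\frac12$ on $E$. Applying (2.3) to its powers completes the proof. ∎

## 6. The Model Problems

We take the problems of [2], namely $-\Delta w-\sigma w=g$ on the unit square or cube with zero boundary values. Let $d=2$ or $3$ and $h=1/(n+1)$. Let $H$ be the five-point or seven-point approximation to $-\Delta$, including the factor $h^{-2}$. Its eigenvalues are

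$$\mu_{i_1}+\dots+\mu_{i_d},\qquad \mu_i=4h^{-2}\sin^2(i\pi h/2),\quad 1\le i\le n.$$

As in [2], the tolerance is $\tau=n^{-p}$, and we fix $p\ge5$. Unless stated otherwise, $f$ is the unit load at the mesh point $(h,\dots,h)$. Its component along each normalized product of sines is at least $(2h)^{3d/2}\ge\tau$, so every eigenvalue is excited.

**Theorem 6.1:** There are constants $c,C$, depending only on $p$, such that the following hold for wave numbers $C\le\omega\le cn$.

(a) Let $n+1$ be prime. To solve half of the gaps in $[0,\omega^2]$, every preconditioner independent of $\sigma$ needs at least $c\omega^{d/2}$ steps. The identity and $H^{-1}$ need at least $c\omega^d$ steps.

(b) Let $n+1$ be prime. For each compact $\Sigma\subset[0,\omega^2]$ free of eigenvalues, some preconditioner independent of $\sigma$ reaches the tolerance throughout $\Sigma$ in $C(\omega^d+\log n)^{1/2}$ GMRES steps.

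(c) Let $n^d\ge C\omega^d\log\omega$. With one positive definite preconditioner, MCR reaches the tolerance in $C\omega^{\theta d}\log n$ steps, for every $f$ and all but a fraction $C\omega^{-c}$ of $[0,\omega^2]$.

(d) Let $\sigma_0=\omega^2$ and $W\le\omega^2/2$, and let $M(\sigma)$ and $Q$ satisfy the hypotheses of Theorem 3.3. If the set (3.1) fills half of $I$, then

$$k\ge c\,\omega^{-1/2^d}\,(W/\log Q)^{1/2}.$$

*Proof.* Since $4i^2\le\mu_i\le\pi^2i^2$, the number of eigenvalues below a fixed multiple of $\omega^2$ is of order $\omega^d$.

If $n+1$ is an odd prime, the numbers $\cos(2\pi l/(n+1))$, $1\le l\le n/2$, are linearly independent over the rationals. Different multisets of even indices then give different eigenvalues. There are thus at least $c\omega^d$ distinct eigenvalues below $\omega^2$, and at least a fixed multiple of $n^d$ in all. Parts (a) and (b) follow from Theorems 3.2 and 4.1(b).

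Part (c) follows from Theorem 5.1. The change from $\|\cdot\|_M$ to $\|\cdot\|$ costs a factor $\kappa(M)^{1/2}\le n^C$.

For (d), note that $\sqrt{\mu_{i+1}}-\sqrt{\mu_i}\le\pi$. Hence for $0\le t\le\mu_n-\mu_1$ there is an $i$ with

$$0\le t-(\mu_i-\mu_1)\le2\pi\sqrt{t+\pi^2}.$$

Apply this first to $t=\sigma-d\mu_1$ and then to the successive remainders, $d$ times in all. Every $\sigma\in I$ is found to lie within $C\omega^{2/2^d}$ of an eigenvalue. Each gap therefore meets $I$ in a set of length at most $C\omega^{2/2^d}$. By Theorem 3.3, $W\le Ck^2\omega^{2/2^d}\log Q$. ∎

Table 1 evaluates part (d) for the preconditioners built from damped solves in section 3, when $n$ and $Q$ grow polynomially with $\omega$. Under these conditions, none of them can give an iteration count bounded independently of $\omega$ on half of the band.

| Damping $\alpha$ | Two dimensions | Three dimensions |
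|---|---|---|
| $\omega$ | $\omega^{1/4}/\sqrt{\log\omega}$ | $\omega^{3/8}/\sqrt{\log\omega}$ |
| $\omega^2$ | $\omega^{3/4}/\sqrt{\log\omega}$ | $\omega^{7/8}/\sqrt{\log\omega}$ |

Table 1: Lower bounds, up to a constant, on the number of iterations needed for the set (3.1) to fill half of the band, with $W=\alpha/4$.
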